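# Projection in Classical Multidimensional Scaling: A Proof by Reflections

Claude

*Autonomous unpublished manuscript*

## Summary

Classical multidimensional scaling and its extensions depend on a theorem of Trosset (2002). Among the symmetric matrices whose ordered eigenvalues lie in a given nonempty closed convex set of nonnegative vectors, a matrix nearest a symmetric matrix $T$ in Frobenius norm is obtained by keeping the eigenvectors of $T$ and projecting its eigenvalues. We give a short proof that assumes only the spectral theorem and the compactness of the orthogonal group. To compare $T$ with a nearest matrix $B$, we diagonalize $T+B$; a change of sign and an interchange then complete the argument. The proof uses neither convexity nor nonnegativity, and it identifies every minimizer. We also deduce Trosset's results on differentiability and on gradient projection with exact line searches for the rank-constrained problem.

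## 1 Introduction

Multidimensional scaling (MDS) seeks points in $\Re^p$ whose distances resemble given dissimilarities. The classical method of Torgerson (1952) and Gower (1966) converts squared dissimilarities to approximate inner products, then replaces these with the nearest positive semidefinite matrix of rank at most $p$. Trosset (2002) developed a theory in which the dissimilarities may vary and the rank restriction may be replaced by other restrictions on the eigenvalues. Our purpose is to simplify the proof of the projection theorem on which that theory is built.

We require a little notation. All matrices are real and $n\times n$, a prime denotes transposition, and $(\cdot,\cdot)_F$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

**Definition 1** *A vector $x\in\Re^n$ is ordered if $x_1\ge\cdots\ge x_n$. For symmetric $A$, the ordered vector of eigenvalues is $\lambda(A)$. An ordered spectral decomposition of $A$ is a factorization $A=Q\,\mathrm{Diag}(\lambda(A))\,Q'$ with $Q$ orthogonal.*

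**Definition 2** *If $K$ is a set of ordered vectors, then $\Omega_n(K)$ is the set of symmetric matrices $B$ for which $\lambda(B)\in K$.*

Given a symmetric matrix $T$, the projection problem is

$$
\begin{array}{ll}\text{minimize}&\|T-B\|_F^2\\ \text{subject to}&B\in\Omega_n(K).\end{array}\tag{1}
$$

Extending a result of Mardia (1978), Theorem 2 of Trosset (2002) solves Problem (1) when $K$ is closed, convex, and contained in the nonnegative orthant. The solution is now known without the last two hypotheses; see Lewis and Malick (2008) and Ito and Lourenço (2023).

The difficulty in this theorem lies in the inequality

$$
\|T-C\|_F\ \ge\ \|\lambda(T)-\lambda(C)\|\qquad(T,\ C\text{ symmetric}),\tag{2}
$$

associated with von Neumann (1937), Fan (1949), and Hoffman and Wielandt (1953). Its case of equality was determined by Theobald (1975). Recent treatments of projection problems, e.g. Drusvyatskiy and Kempton (2015), Garner, Lerman, and Zhang (2023), and Wang (2026), quote (2) or a trace inequality that contains it. We assume no such result.

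Our argument is closest to the extremal proofs of (2), such as that of Wilkinson (1965); see also Bik and Draisma (2017, Section 3). From them we take the choice of a nearest matrix with prescribed eigenvalues and the familiar interchange that sorts its diagonal. Two other ingredients also have precedents. An exercise in Borwein and Lewis (2000, Section 1.2) diagonalizes the sum of two matrices to derive Theobald's condition, with the inequality already granted. Sign changes are a standard means of removing off-diagonal elements by averaging (Bhatia, 2000). Our contribution is the observation that, in an eigenbasis of the sum, a sign change forces both the given matrix and the nearest matrix to be diagonal. We have not found this step elsewhere.

Section 2 contains the whole proof. Section 3 applies the theorem to problems with variable dissimilarities, and Section 4 compares the proof with its predecessors.

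## 2 Projection into $\Omega_n(K)$

We will use two operations on a symmetric matrix $B$: negating row $i$ and then column $i$, and interchanging rows $i,j$ and then columns $i,j$. Each has the form $B\mapsto UBU'$, where the orthogonal matrix $U$ is a reflection.

**Lemma 1** *Let $T$ and $B$ be symmetric, and suppose that $\|T-B\|_F\le\|T-UBU'\|_F$ for every orthogonal $U$. Then $T$ and $B$ have ordered spectral decompositions with the same orthogonal factor. In particular, $\|T-B\|_F=\|\lambda(T)-\lambda(B)\|$.*

**Proof:** Neither the hypothesis nor the conclusion is affected by applying one orthogonal change of basis to both matrices. We may therefore assume that $T+B$ is diagonal and that its diagonal is ordered. Then $b_{ij}=-t_{ij}$ whenever $i\ne j$.

Negating row and column $i$ of $B$ makes their off-diagonal elements agree with those of $T$ and changes nothing else. This decreases $\|T-B\|_F^2$ by $8\sum_{j\ne i}t_{ij}^2$. By hypothesis no decrease is possible for any $i$, so $T$ and $B$ are both diagonal.

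For $i<j$, interchanging rows and columns $i,j$ of $B$ now adds $2(t_{ii}-t_{jj})(b_{ii}-b_{jj})$ to $\|T-B\|_F^2$. Hence the numbers $t_{ii}-t_{jj}$ and $b_{ii}-b_{jj}$ have a nonnegative product. They also have a nonnegative sum, because the diagonal of $T+B$ is ordered. Both are therefore nonnegative, so the diagonals of $T$ and $B$ are ordered. □

The projection theorem follows at once.

**Theorem 1** *Let $K$ be a nonempty closed set of ordered vectors. Let $T=Q\,\mathrm{Diag}(\lambda)\,Q'$ be any ordered spectral decomposition of the symmetric matrix $T$, and let $\bar\lambda$ be any point of $K$ nearest $\lambda$. Then $B^*=Q\,\mathrm{Diag}(\bar\lambda)\,Q'$ is a global minimizer of Problem (1). Conversely, every global minimizer has this form for some such $Q$ and $\bar\lambda$.*

**Proof:** Evidently $B^*\in\Omega_n(K)$. Let $C\in\Omega_n(K)$. Because the orthogonal group is compact, some matrix $B$ of the form $UCU'$, with $U$ orthogonal, is nearest $T$. Lemma 1 applies to $B$, and $\lambda(B)=\lambda(C)\in K$, so

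$$
\|T-C\|_F\ \ge\ \|T-B\|_F\ =\ \|\lambda-\lambda(C)\|\ \ge\ \|\lambda-\bar\lambda\|\ =\ \|T-B^*\|_F.\tag{3}
$$

Thus $B^*$ is a global minimizer.

If $C$ is also a global minimizer, then both inequalities in (3) are equalities. The first shows that Lemma 1 applies to $C$ itself, and the second shows that $\lambda(C)$ is a point of $K$ nearest $\lambda$. □

If $K$ is convex, then $\bar\lambda$ is the unique projection of $\lambda$ into $K$, so the first assertion contains Theorem 2 of Trosset (2002). Notice also that taking $K=\{\lambda(C)\}$ yields inequality (2) together with Theobald's condition for equality.

## 3 Consequences for Variable Reduction

Nothing in this section is needed for Theorem 1. We show here that Theorems 6 and 7 of Trosset (2002) follow from it without the results of Lewis (1996) and of McCormick and Tapia (1972) that were used in the original proofs. The techniques are standard: the envelope argument of Danskin (1966), majorization as surveyed by de Leeuw (1994), and the descent estimate for gradient projection (Goldstein, 1964).

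Fix $1\le p<n$. Let $K$ consist of the ordered vectors with $x_{p+1}=\cdots=x_n=0$. Then $\Omega_n(K)$ is the closed set $\Omega_n(p)$ of positive semidefinite matrices of rank at most $p$. Let $F_p(T)$ denote the minimum in Problem (1), and let $M(T)$ denote the set of minimizers. As a squared distance to a set, $F_p$ is continuous.

The point of $K$ nearest an ordered $\lambda$ is found coordinatewise. By Theorem 1, therefore, $M(T)$ consists of the matrices

$$
\sum_{i=1}^p\max(\lambda_i,0)\,q_iq_i',\tag{4}
$$

where the $q_i$ are the columns of $Q$ in an ordered spectral decomposition of $T$. If $\lambda_p=\lambda_{p+1}>0$, then interchanging $q_p$ and $q_{p+1}$ changes (4). Otherwise, each positive eigenvalue that appears in (4) appears with its entire eigenspace, and the minimizer is unique.

We will use the following observation twice. If $T^k\to T$ and $B^k\in M(T^k)$, then $\|T^k-B^k\|_F\le\|T^k-C\|_F$ for every $C\in\Omega_n(p)$. Hence $\{B^k\}$ is bounded and its accumulation points lie in $M(T)$.

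**Theorem 2** *Let $1\le p<n$, let $T$ be symmetric, and let $\lambda=\lambda(T)$. Unless $\lambda_p=\lambda_{p+1}>0$, the function $F_p$ is differentiable at $T$, with $\nabla F_p(T)=2(T-B)$, where $M(T)=\{B\}$. Unless $\lambda_p=\lambda_{p+1}\ge0$, it is continuously differentiable in a neighborhood of $T$.*

**Proof:** For symmetric $E$, choose $B_E\in M(T+E)$. Expanding the squares and using $F_p(T)\le\|T-B_E\|_F^2$ and $F_p(T+E)\le\|T+E-B\|_F^2$, we obtain

$$
2(B-B_E,E)_F\ \le\ F_p(T+E)-F_p(T)-2(T-B,E)_F\ \le\ \|E\|_F^2 .
$$

Because $M(T)=\{B\}$, the preceding observation gives $B_E\to B$ as $E\to0$. This proves the gradient formula. It also shows that the gradient is continuous on the set of matrices whose minimizer is unique. By (2), the eigenvalues are continuous, so the matrices that fail to satisfy $\lambda_p=\lambda_{p+1}\ge0$ form an open subset of that set. □

Now let the squared dissimilarities vary. We identify a symmetric matrix that has zero diagonal with the vector $\delta\in\Re^m$ of its $m=n(n-1)/2$ subdiagonal elements. Double centering is the linear map $\tau(A)=-\frac12JAJ$, where $J$ is the orthogonal projection onto the vectors whose coordinates sum to zero. Each coordinate of $\delta$ occurs twice in its matrix, so

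$$
\|\tau(\delta)\|_F^2\le\tfrac12\|\delta\|^2.\tag{5}
$$

For a nonempty closed convex set $\mathcal C_n\subseteq\Re^m$, the reduced problem is

$$
\begin{array}{ll}\text{minimize}&\bar f(\delta)=F_p(\tau(\delta))\\ \text{subject to}&\delta\in\mathcal C_n.\end{array}\tag{6}
$$

Theorem 2 and the chain rule give Theorem 6 of Trosset (2002) on the continuous differentiability of $\bar f$.

Put $f(\delta,B)=\|\tau(\delta)-B\|_F^2$, let $g(\delta,B)$ be its gradient with respect to $\delta$, and let $P$ be the projection into $\mathcal C_n$. Starting from $\delta^0\in\mathcal C_n$, gradient projection with exact line searches chooses any $B^k\in M(\tau(\delta^k))$ and sets

$$
\delta^{k+1}=P\left(\delta^k-t_k\,g(\delta^k,B^k)\right),\tag{7}
$$

where $t_k$ minimizes the resulting value of $\bar f$ over all nonnegative step lengths. (The vector $g(\delta^k,B^k)$ is the one computed in Trosset's equation (24). His displays (25) and (26) carry the opposite sign, which we read as a misprint.)

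**Theorem 3** *Let $\{\delta^k\}$ be generated by (7). If $\delta^*$ is an accumulation point at which $\bar f$ is differentiable, then*

$$
\nabla\bar f(\delta^*)'(\delta-\delta^*)\ge0\quad\text{for every }\delta\in\mathcal C_n.\tag{8}
$$

*If $\{\delta\in\mathcal C_n:\bar f(\delta)\le\bar f(\delta^0)\}$ is bounded, then the sequence has an accumulation point.*

**Proof:** Step length $0$ is permitted, so $\bar f(\delta^k)$ is nonincreasing. This gives the last assertion and shows that $\bar f(\delta^*)\le\bar f(\delta^k)$ for all $k$.

Along a subsequence, $(\delta^k,B^k)\to(\delta^*,B^*)$ with $B^*\in M(\tau(\delta^*))$. Put $h=g(\delta^*,B^*)$ and $d=P(\delta^*-h)-\delta^*$. Step length $1$ is also permitted, so

$$
\bar f(\delta^*)\le\bar f(\delta^{k+1})\le f\left(P(\delta^k-g(\delta^k,B^k)),\,B^k\right).
$$

Passing to the limit along the subsequence and using (5), we find that

$$
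0\le f(\delta^*+d,B^*)-f(\delta^*,B^*)=h'd+\|\tau(d)\|_F^2\le h'd+\tfrac12\|d\|^2.\tag{9}
$$

Because $\delta^*+d$ is the projection of $\delta^*-h$ into a convex set,

$$
(h+d)'(\delta-\delta^*-d)\ge0\quad\text{for every }\delta\in\mathcal C_n.\tag{10}
$$

Taking $\delta=\delta^*$ gives $h'd\le-\|d\|^2$, and then (9) forces $d=0$. Finally, $f(\cdot,B^*)-\bar f$ is nonnegative on $\Re^m$ and vanishes at $\delta^*$, so $h=\nabla\bar f(\delta^*)$. Thus (10) reduces to (8). □

Condition (8) says that $-\nabla\bar f(\delta^*)$ projects to zero in the closed tangent cone to $\mathcal C_n$ at $\delta^*$. This is the definition of a constrained stationary point used in Theorem 7 of Trosset (2002).

## 4 Discussion

A fair comparison of proofs of Theorem 1 must count the proof of (2), which is a special case of the theorem. The shortest earlier proofs known to us are of three kinds.

1. Hoffman and Wielandt (1953) express the squared distance in terms of the doubly stochastic matrix $[r_{ij}^2]$, where $R=[r_{ij}]$ relates the two eigenbases. Birkhoff's theorem reduces the problem to permutations, and an interchange identifies the best one.

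2. One can convert the distance to a trace, expand the trace in the two eigenbases, bound the partial sums of the weights, and sum by parts. Mirsky (1975) and Grigorieff (1991) give arguments of this kind for singular values. Trosset's (2002) proof, which maximizes the weights one after another, tacitly relies on such bounds. Identifying all minimizers requires a further analysis of equality.

3. The extremal proofs choose a nearest matrix by compactness and differentiate along rotations to show that it commutes with $T$. They then accommodate repeated eigenvalues, by simultaneous diagonalization or by perturbation, and finish with an interchange.

The proof in Section 2 keeps the first and last steps of the third approach and replaces everything between them with a change of sign. Unlike the second approach, it appeals to compactness. In return it needs no trace expansion, partial-sum bounds, or summation by parts, and the description of all minimizers takes two more sentences.

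The savings come from the choice of basis. Diagonalizing $T+B$ makes the off-diagonal elements of $B$ exactly opposite to those of $T$, so that any nonzero element reveals an improvement. Ordering the diagonal of $T+B$ then orders both summands together, and repeated eigenvalues never need separate attention.
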